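# Comparing monitoring structures at high discount factors in two-player stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when one public monitoring structure supports more perfect public equilibrium (PPE) payoffs than another at every sufficiently high discount factor. Limit payoff sets cannot answer this question when the folk theorem holds for both. We introduce *entropy dominance*, an order that lies strictly between Blackwell garbling and the weighted garbling of Kim and Obara. We study two-player irreducible stochastic games with public randomization, generic payoffs, and signals that have a fixed support and pairwise full rank. If monitoring improves strictly in our order, then at every sufficiently high discount factor all PPE payoffs bounded away from the minmax levels remain PPE payoffs. For repeated games the order is exact: one technology dominates another if and only if it has this property, in every such game, against every noisy version of the other. The proof also determines the exponential rate at which PPE payoffs approach an edge of the feasible set, at all but at most two strictly individually rational points inside each edge.

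**Keywords:** Comparison of experiments, imperfect monitoring, perfect public equilibrium, relative entropy, stochastic games, weighted garbling

**JEL Classification Numbers:** C72, C73

## 1 Introduction

This paper asks which of two monitoring structures is better for patient players. In repeated games, a Blackwell improvement expands the PPE payoff set at each discount factor (Kandori, 1992). In stochastic games it need not (Kim, 2019). Kim and Obara (2025) recover monotonicity in the limit as the discount factor $\delta$ tends to one, and they do so for a much more permissive order, weighted garbling.

The limit has a drawback. Under standard rank conditions the folk theorem holds, so a very weak signal and an almost perfect one have the same limit payoff set. As Kim and Obara point out, equal limits leave the comparison at $\delta<1$ open. We therefore compare the equilibrium payoff sets themselves, at all sufficiently high discount factors.

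The relevant order is defined by relative entropy. Take a distribution over action profiles and perturb it, allowing the perturbed weights to be negative. One structure *entropy dominates* another if every such perturbation moves its signal distribution at least as far in relative entropy. The dominance is *strict* if this remains true when the perturbation is scaled down, by a fixed factor, for the better structure only.

Our results concern two-player irreducible stochastic games with public randomization and generic payoffs. Signals have an action-independent support and pairwise full rank.

Our first result is an exact set inclusion. Suppose that monitoring improves strictly in the entropy order, and fix any margin above the minmax payoffs. Then, at every sufficiently high discount factor and every initial state, each PPE payoff that clears the margin remains a PPE payoff. In particular, a strict Blackwell improvement has this effect, although it may be impossible to imitate the old strategies in a stochastic game.

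Our second result measures the value of monitoring along an edge of the feasible set. Consider a strictly individually rational point inside the edge, excluding at most two such points. Either the efficiency loss there is eventually zero, or it equals $\exp(-(J+o(1))/(1-\delta))$. We compute $J$ from the risk premia of incentive schemes, integrated over all degrees of constant absolute risk aversion.

Our third result is a converse for repeated games. If a monitoring technology fails to entropy dominate another, then in some $2\times2$ game the latter supports, at every high discount factor, payoffs that the former does not. Up to arbitrarily small noise, entropy dominance is thus necessary and sufficient for a comparison that holds across games.

The leading example of Kim and Obara shows how the orders differ. One technology always produces a binary signal with error rate $\eta$. The other produces a binary signal with error rate $\eta'<\eta$, but only with probability $\lambda$. Put $\varrho=(1-2\eta)/(1-2\eta')$. The second technology is better under weighted garbling for every $\lambda>0$, and under Blackwell garbling if and only if $\lambda\ge\varrho$. It entropy dominates if and only if $\lambda\ge\varrho^2$.

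Two ideas drive the proof. First, near an edge, the discounted distance of the continuation payoff from the edge is close to a martingale, and the smallest attainable distance is locally exponential in the position along the edge. Risk-neutral players therefore evaluate incentive schemes as if they had exponential utility, and relative entropy is dual to that criterion. Second, near a vertex the implied risk aversion vanishes and only variances matter. Entropy dominance controls both regimes. We make the estimates overlap, which is what yields an inclusion with no error term.

**Related Literature**

Kim and Obara (2025) is the closest work. They allow any number of players and need no rank condition, and their comparison has force where the folk theorem fails. Ours has force where it holds. We follow them in treating the next state and the public signal as a single signal. Signed mixtures of actions appear in the dual description of limit payoffs by Hörner, Takahashi and Vieille (2014).

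Hörner and Takahashi (2016) show that PPE payoffs approach strictly individually rational payoffs at the worst-case rate $(1-\delta)^{1/2}$. Sugaya and Wolitzky (2023) relate discounting to the $\chi^2$-divergence of signals. Blanchard and Jaillet (2024) obtain upper bounds of order $\exp(-c/\sqrt{1-\delta})$ in allocation problems with ties. Fudenberg, Levine and Takahashi (2007) and van der Schaar, Xiao and Zame (2013) study when efficient payoffs are attained exactly. These results do not give an inclusion between the payoff sets of two monitoring structures.

Restricted to ordinary mixtures, our order is the *less noisy* order of Körner and Marton (1977); see also Makur and Polyanskiy (2018). Example 2 shows that the less noisy order and weighted garbling together are not enough. Chen (2025), Xia (2025) and Whitmeyer and Zhao (2026) give other orders for contracting problems. Our question is analogous to that of Mu, Pomatto, Strack and Tamuz (2021), who compare experiments at all large sample sizes.

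Several techniques are borrowed. The differential equation at a vertex is a rescaled dual form of the optimality equation of Sannikov (2007). Moving welfare weights by incentive multipliers follows Marcet and Marimon (2019). The eigenvalue problem on an edge is a risk-sensitive control problem (Howard and Matheson, 1972), and we handle states by perturbed test functions (Evans, 1989).

Section 2 presents the model and Section 3 the order. Section 4 gives the inclusion theorem and the exponential rate. Section 5 proves the converse, and Section 6 concludes.

## 2 Model

There are two players and a finite set $S$ of states. Player $i$ has a finite action set $A_i$ with at least two elements, and $A=A_1\times A_2$. At state $s$, the profile $a$ yields payoffs $u(a,s)\in\mathbb R^2$, and the next state $t$ is drawn from $q(\cdot|s,a)$. A repeated game has a single state.

A *monitoring structure* $\Pi$ consists of a finite signal set $Y$ and distributions $p(\cdot|s,a)$ of $z=(t,y)\in S\times Y$ whose marginal on $S$ is $q(\cdot|s,a)$. Players observe states, signals and their own actions. They also observe a public randomization device at the start of each period. They maximize average discounted payoffs, and $E^\delta(s;\Pi)$ is the set of payoffs of PPE, in mixed strategies, from state $s$. We fix $u$ and $q$, and mark the objects of a second monitoring structure $\Pi'$ with primes. Throughout,
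$$r=(1-\delta)/\delta .$$

**Assumption 1.** (i) The support $Z_s$ of $p(\cdot|s,a)$ does not depend on $a$, and the chain on $S$ is irreducible. (ii) For each $s$ and each $\alpha\in\Delta(A_1)\times\Delta(A_2)$ in which at most one player randomizes, the vectors $p(\cdot|s,b,\alpha_{-i})$, for $i=1,2$ and $b\in A_i$, have rank $|A_1|+|A_2|-1$.

For a pure Markov profile $\mathbf a:S\to A$, let $v^{\mathbf a}_\delta(s)$ be its discounted payoff and $v^{\mathbf a}$ its long-run average payoff. The limit feasible set $V$ is the convex hull of the points $v^{\mathbf a}$. By irreducibility, player $i$'s discounted minmax payoff has a state-independent limit $\underline v_i$. A vector $v$ is *strictly individually rational* if $v_i>\underline v_i$ for both players.

The gain from playing $a$ once at $s$ and then returning to $\mathbf a$ is
$$\Delta^{\mathbf a}_\delta(s,a)=u(a,s)+\frac1r\sum_t q(t|s,a)v^{\mathbf a}_\delta(t)-\frac{1+r}{r}v^{\mathbf a}_\delta(s).$$
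It vanishes at $a=\mathbf a(s)$. Since $(v^{\mathbf a}_\delta(s)-v^{\mathbf a})/r$ converges, it has a limit $\Delta^{\mathbf a}(s,a)$ as $\delta\to1$.

**Assumption 2.** For each $\mathbf a$, the vectors $\Delta^{\mathbf a}(s,a)$ with $a\ne\mathbf a(s)$ have no zero coordinate, and no two of them are parallel.

Each of these vectors is $u(a,s)$ plus a function of the payoffs used by $\mathbf a$, so the assumption holds for generic $u$. In a repeated game, it says that no player is indifferent between two pure profiles and that no three payoff vectors are collinear.

## 3 Comparison of Monitoring Structures

### 3.1 Entropy Dominance

Let $P_s$ be the $A\times Z_s$ matrix with rows $p(\cdot|s,a)$. The structure $\Pi$ is a *joint garbling* of $\Pi'$ if $P_s=P'_s\phi_s$ for stochastic matrices $\phi_s$. We call the garbling *strict* if all entries of every $\phi_s$ are positive. It is a *weighted garbling* if the $\phi_s$ are only required to be nonnegative; their row sums are the weights of Kim and Obara.

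Write $D(\hat p\|p)=\sum_z\hat p(z)\log(\hat p(z)/p(z))$, and set $D(\hat p\|p)=\infty$ if $\hat p$ has a negative coordinate.

**Definition 1 (Entropy Dominance).** Let $0<\kappa\le1$. We say that $\Pi'$ *$\kappa$-dominates* $\Pi$ if, for every $s$, every $\nu\in\Delta(A)$ and every $d\in\mathbb R^A$ whose coordinates sum to zero,
$$D(\nu P_s+dP_s\,\|\,\nu P_s)\le D(\nu P'_s+\kappa\,dP'_s\,\|\,\nu P'_s).\tag{1}$$
It *entropy dominates* $\Pi$ if this holds with $\kappa=1$, and *strictly* so if it holds with some $\kappa<1$.

The definition applies to any two positive stochastic matrices with a common set of rows.

**Proposition 1.** *Suppose that all structures satisfy Assumption 1(i).*

1. *If $\Pi$ is a joint garbling of $\Pi'$, then $\Pi'$ entropy dominates $\Pi$.*
2. *If $\Pi'$ entropy dominates $\Pi$, then $\Pi$ is a weighted garbling of $\Pi'$.*
3. *If $\Pi'$ entropy dominates $\Pi''$ and $\Pi$ is a strict joint garbling of $\Pi''$, then $\Pi'$ strictly entropy dominates $\Pi$.*

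*Proof.* See Appendix A.1. ∎

The proof shows that weighted garbling uses only the finiteness of the two sides of (1). Entropy dominance also compares their values.

**Example 1.** Consider the two technologies of the Introduction, with $0<\eta'<\eta<1/2$ and $0<\lambda<1$. Put $b=1-2\eta$ and $b'=1-2\eta'$. Index a signed mixture of the two inputs by the difference $x$ of its weights. Both sides of (1), with $\kappa=1$, vanish to first order at $d=0$. Their second derivatives in $x$ are
$$\frac{b^2}{1-b^2x^2}\qquad\text{and}\qquad\frac{\lambda b'^2}{1-b'^2x^2}.$$
If $\lambda b'^2\ge b^2$, the second is at least the first whenever $|x|<1/b'$. Otherwise (1) fails near $x=0$. So entropy dominance holds exactly when $\lambda\ge\varrho^2$, which is also the familiar less noisy threshold for these channels. Neither of the first two implications in Proposition 1 can be reversed.

**Example 2.** Let the input be $\omega=\pm1$, and let a real signal $y$ have probability $p(y)(1+\tau\omega y)$. In the first technology, $p$ is uniform on $\{-1,1\}$. In the second, it gives probability $1/1250$ to $50$, probability $1/50$ to $-2$, and the rest to $0$. Signed mixtures give the vectors $p(y)(1+xy)$.

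These vectors are nonnegative for $x\in[-1,1]$ and $x\in[-1/50,1/2]$, respectively. By the argument in Appendix A.1, the first technology is a weighted garbling of the second. The second derivatives of the divergences at $x=0$ are $1$ and $2.08$, so the second technology is also less noisy when $\tau$ is small. Yet the divergences of $x=1/2$ from $x=0$ are about $0.13$ and $0.07$, so entropy dominance fails.

### 3.2 Entropy Dominance and the Risk of Incentive Schemes

For a random variable $X$, let $C_\theta(X)=\theta^{-1}\log\mathbb E e^{\theta X}$ and $C_\infty(X)=\max X$. This is the certainty equivalent of the loss $X$ at risk aversion $\theta$. We use the variational formula
$$D(\hat p\|p)=\sup_X\{\hat p\cdot X-\log\mathbb E_pe^X\},\tag{2}$$
which holds for every vector $\hat p$ with total mass one.

**Lemma 1.** *Suppose that $\Pi'$ $\kappa$-dominates $\Pi$. Fix $s$, $\nu\in\Delta(A)$ and $X:Z_s\to\mathbb R$, and take expectations under $\nu P_s$ and $\nu P_s'$. For each $\theta\in(0,\infty]$ there is $X':Z'_s\to\mathbb R$ with $P'_sX'=P_sX$ and*
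$$C_{\theta/\kappa}(X')\le\kappa\,C_\theta(X)+(1-\kappa)\,\mathbb EX .$$
*There is also $X'$ with $P'_sX'=P_sX$ and $\operatorname{Var}X'\le\kappa^2\operatorname{Var}X$.*

*Proof.* Drop $s$, and normalize $\mathbb EX=0$. For finite $\theta$ we may rescale so that $\theta=1$. By (1), $dP'=0$ implies $dP=0$, so the equation $P'X'=PX$ has solutions. All of them have mean zero, and hence one of them minimizes $\log\mathbb Ee^{X'/\kappa}$.

Let $\hat p'$ be the distribution proportional to $e^{X'/\kappa}\nu P'$. The first-order condition puts $\hat p'$ in the row space of $P'$. Thus $\hat p'=\nu P'+\kappa dP'$ for some $d$ that sums to zero. By (1) and (2),
$$\log\mathbb Ee^{X'/\kappa}=dPX-D(\hat p'\|\nu P')\le dPX-D(\nu P+dP\|\nu P)\le\log\mathbb Ee^{X}.$$
This proves the claim for finite $\theta$.

As $\theta\to\infty$, the resulting schemes $X'_\theta$ satisfy $\max X'_\theta\le\kappa\max X+O(1/\theta)$. They have mean zero, so they are bounded, and a limit point settles $\theta=\infty$. As $\theta\to0$,
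$$\mathbb E[e^{\theta X'_\theta/\kappa}-1-\theta X'_\theta/\kappa]\le\tfrac12\theta^2\operatorname{Var}X+O(\theta^3).$$
Again the schemes are bounded, and a limit point gives the variance claim. ∎

The equality $P'_sX'=P_sX$ says that the two schemes provide the same incentives. The replacement depends on $\theta$, so the lemma does not let us copy an equilibrium.

## 4 Entropy Dominance and the PPE Payoff Set

### 4.1 Known Results and Local Coordinates

Say that $w$ is *generated* at $s$ by $\alpha$ and $w^+:Z_s\to\mathbb R^2$ if $\alpha$ is a Nash equilibrium, with payoff $w$, of the one-shot game $(1-\delta)u(\cdot,s)+\delta\,\mathbb E[w^+]$. We use two known results.

**Recursion** (Abreu, Pearce and Stacchetti, 1990, in its standard form for stochastic games). The set $E^\delta(s)$ is compact and convex. Each of its extreme points is generated with $w^+(t,y)\in E^\delta(t)$. If the sets $W(s)$ are bounded, and each point of each $W(s)$ is generated with $w^+(t,y)$ in the convex hull of $W(t)\cup E^\delta(t)$, then $W(s)\subseteq E^\delta(s)$.

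**Folk theorem** (Fudenberg, Levine and Maskin, 1994; Hörner, Sugaya, Takahashi and Vieille, 2011). Under Assumption 1, every compact set of strictly individually rational points in the interior of $V$ is contained in $E^\delta(s)$ for all $s$ and all high $\delta$.

Fix a vertex $v^{\mathbf a}$ of $V$ and drop the superscript on $\Delta$. Measure payoffs at each state $s$ relative to $v^{\mathbf a}_\delta(s)$. Then $w$ is generated by $\alpha$ and $w^+$ if and only if
$$(1+r)w=r\Delta_\delta(s,\alpha)+\mathbb E[w^+],\tag{3}$$
$$\mathbb E[\zeta_{ib}\,w_i^+]\ge r\,g^\delta_{ib}\qquad\text{for all }i\text{ and }b\in A_i.\tag{4}$$
Here expectations are under $p(\cdot|s,\alpha)$, and
$$\zeta_{ib}(z)=1-\frac{p(z|s,b,\alpha_{-i})}{p(z|s,\alpha)},\qquad g^\delta_{ib}=\Delta_{\delta,i}(s,b,\alpha_{-i})-\Delta_{\delta,i}(s,\alpha).$$
Write $g_{ib}$ for the limit of $g^\delta_{ib}$. Both sides of (4) average to zero under $\alpha_i$, so (4) binds whenever $\alpha_i(b)>0$. At each $\alpha$ covered by Assumption 1(ii), the rank condition gives the following property.

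> **(R)** If $\sum_b\alpha_i(b)h_{ib}=0$ for both $i$, then some mean-zero $\xi$ of size $O(|h|)$ satisfies $\mathbb E[\zeta_{ib}\xi]=h_{ib}$ for all $i,b$.

If $\mathbf b$ has invariant distribution $\pi^{\mathbf b}$, then $v^{\mathbf b}-v^{\mathbf a}=\sum_s\pi^{\mathbf b}(s)\Delta(s,\mathbf b(s))$. So the vectors $\Delta(s,a)$ generate the cone of $V$ at $v^{\mathbf a}$. By Assumption 2, each edge at this vertex is parallel to exactly one nonzero vector $\Delta(s^*,a^*)$. Its other endpoint is $v^{\mathbf b}$, where $\mathbf b$ differs from $\mathbf a$ only by playing $a^*$ at $s^*$.

A *side* is an edge together with one of its endpoints. For the side just described, let $e_\delta$ be the unit vector along $\Delta_\delta(s^*,a^*)$ and $e_\delta^\perp$ the inward unit normal. Write
$$w=m\,e_\delta+n\,e^\perp_\delta,\qquad \Delta_\delta(s,a)=c_\delta(s,a)\,e_\delta+c^\perp_\delta(s,a)\,e_\delta^\perp ,$$
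and omit $\delta$ for limits. Both coordinates of $e$ are nonzero. For high $\delta$, the loss $c^\perp_\delta$ is zero at $(s,\mathbf a(s))$ and $(s^*,a^*)$, and it is bounded below by a positive constant elsewhere. Hence $n\ge0$ for every feasible payoff. The coordinate $n$ is the distance from the line through the corresponding edge of the discounted feasible set.

Since $v_\delta^{\mathbf b}(s)-v_\delta^{\mathbf a}(s)$ is a positive multiple of $e_\delta$, the opposite side has the same coordinate $n$. Its first coordinate is $\bar m-m+o(1)$, where $\bar m$ is the length of the edge.

### 4.2 Main Result

**Theorem 1.** *Consider a two-player stochastic game with public randomization that satisfies Assumption 2. Suppose that $\Pi$ and $\Pi'$ satisfy Assumption 1 and that $\Pi'$ strictly entropy dominates $\Pi$. Then, for every compact set $K$ of strictly individually rational vectors, there is $\bar\delta<1$ such that*
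$$E^\delta(s;\Pi)\cap K\subseteq E^\delta(s;\Pi')\qquad\text{for all }\delta\in(\bar\delta,1)\text{ and all }s\in S.$$

By Proposition 1, the dominance hypothesis holds whenever $\Pi$ is a strict joint garbling of $\Pi'$. The set $K$ may contain vertices and portions of edges of $V$, and this is where the theorem has content.

Call a point *good* if the inclusion holds on some fixed neighborhood of it, for all $s$ and all high $\delta$. The theorem follows from two local results, both under its hypotheses.

**Proposition 2.** *Every strictly individually rational point in the relative interior of an edge of $V$ is good.*

**Proposition 3.** *Every strictly individually rational vertex of $V$ is good.*

*Proof of Theorem 1.* A point outside $V$ has a neighborhood that eventually contains no feasible payoff, so it is good. A point of $K$ in the interior of $V$ is good by the folk theorem. The two propositions cover the rest of $K$. Take a finite subcover. ∎

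We prove Proposition 2 in Section 4.4 and Proposition 3 in Appendix A.5.

### 4.3 The Exact Rate on an Edge

Fix a side whose edge contains strictly individually rational points, and let $m_0\ge0$ be the infimum of their first coordinates. Let $\mathcal A_s$ be the compact set of $\alpha\in\Delta(A_1)\times\Delta(A_2)$ with $c^\perp(s,\alpha)=0$. At most one player randomizes in such a profile, and $c(s,\alpha)\ge0$.

A function $\xi:Z_s\to\mathbb R$ *enforces* $\alpha\in\mathcal A_s$ if
$$\mathbb E\xi=0\qquad\text{and}\qquad e_i\,\mathbb E[\zeta_{ib}\xi]\ge g_{ib}\quad\text{for all }i,b.$$
Such a scheme provides incentives by transfers along the edge, and one exists by (R). For $\beta\in\mathbb R^S$ and $0<\theta<\infty$, define
$$T_\theta\beta(s)=\inf\{c(s,\alpha)+C_\theta(\beta(t)-\xi):\ \alpha\in\mathcal A_s,\ \xi\text{ enforces }\alpha\}.$$

**Lemma 2.** *There is a unique number $\Psi(\theta)$ such that $T_\theta\beta=\beta+\Psi(\theta)$ for some $\beta$. Moreover, $T_\theta\beta\le\beta+\psi$ implies $\Psi(\theta)\le\psi$. The function $\Psi$ is nondecreasing, and $\Psi(0+)=0$. Its supremum $\Psi(\infty)$ is at most $\psi$ if and only if there are $\beta$, profiles $\alpha_s\in\mathcal A_s$ and enforcing schemes $\xi_s$ with*
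$$c(s,\alpha_s)+\max_{z}\,(\beta(t)-\xi_s(z))\le\beta(s)+\psi\qquad\text{for all }s.\tag{5}$$

*Proof.* See Appendix A.2. ∎

In a repeated game $\beta$ drops out, and $\Psi(\theta)$ is the least value of $c(\alpha)$ plus the risk premium of a scheme that enforces $\alpha$. For $m>m_0$, define
$$I(m)=\int_0^\infty\big(m-\max\{m_0,\Psi(\theta)\}\big)^+d\theta=\int_{m_0}^m\vartheta(x)\,dx,\tag{6}$$
where $\vartheta(x)=\sup\{\theta:\Psi(\theta)<x\}$. Then $I(m)>0$. It is finite if $m<\Psi(\infty)$ and infinite if $m>\Psi(\infty)$.

Let $v$ be a strictly individually rational point in the relative interior of the edge, and let $m(v)$ be its distance from the endpoint of a side. Define $J(v)$ as the smaller of the two values $I(m(v))$ given by the two sides.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $v$ be as above, with $m(v)\neq\Psi(\infty)$ on each side. Let $n_\delta(s)$ be the least $n$ such that $(m(v),n)\in E^\delta(s)$. If $J(v)<\infty$, then*
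$$\lim_{\delta\to1}\,(1-\delta)\log n_\delta(s)=-J(v)\qquad\text{for every }s.$$
*If $J(v)=\infty$, then $n_\delta(s)=0$ for all high $\delta$.*

To see where (6) comes from, take a repeated game and suppose that the frontier is $n=e^{-I(m)/r}$. By (3), the position moves to $m+r(m-c+\xi)$, and $n$ is almost a martingale. With $\theta$ the slope of $I$, this requires $\mathbb Ee^{-\theta(m-c+\xi)}\le1$, that is, $\Psi(\theta)\le m$. The best frontier uses the largest such $\theta$.

The theorem is an immediate consequence of the next two lemmas, which are proved in Appendices A.3 and A.4.

**Lemma 3.** *On a given side, let $m_0<m^*<\Psi(\infty)$ and $j>I(m^*)$. There is $\varepsilon>0$ such that, for high $\delta$, every point of every $E^\delta(s)$ with $m\le m^*+\varepsilon$ has $n\ge e^{-j/r}$.*

**Lemma 4.** *Let $v$ be a strictly individually rational point in the relative interior of an edge, and let $0<j<J(v)$. There is $\varepsilon>0$ such that, for high $\delta$, every $E^\delta(s)$ contains all points with $|m-m(v)|\le\varepsilon$ and $e^{-j/r}\le n\le\varepsilon$. If $m(v)>\Psi(\infty)$ on both sides, the same holds with $0$ in place of $e^{-j/r}$.*

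### 4.4 Strict Dominance and the Rate

**Lemma 5.** *Suppose that $\Pi'$ $\kappa$-dominates $\Pi$, with $\kappa<1$. On every side:*

1. *$\Psi'(\theta/\kappa)\le\Psi(\theta)$, and hence $I'\ge I/\kappa$.*
2. *If $0<m^*<\bar m$ and $\Psi(\infty)\le m^*$, then $\Psi'(\infty)<m^*$.*

*Proof.* Let $\xi$ enforce $\alpha$ under $\Pi$. Apply Lemma 1 to $X=\beta(t)-\xi$ with $\nu=\alpha$, and put $\xi'=\beta(t)-X'$. The two structures share $q$, so $\xi'$ and $\xi$ have the same expectation under every action profile. Thus $\xi'$ enforces $\alpha$ under $\Pi'$. Since $\mathbb EX\le C_\theta(X)$, we obtain $T'_{\theta/\kappa}\beta\le T_\theta\beta$. The first claim follows from Lemma 2 and (6).

For the second claim, take data that satisfy (5) with $\psi=m^*$. Let $S_0$ be the set of states at which $c(s,\alpha_s)+\mathbb E\beta(t)<\beta(s)+m^*$.

Suppose that $S_0$ is empty. Then, at every state, $\beta(t)-\xi_s$ is constant and
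$$c(s,\alpha_s)+\mathbb E\beta(t)=\beta(s)+m^*.$$
If $\alpha_{s^*}$ is pure, averaging under the invariant distribution gives $m^*\in\{0,\bar m\}$, a contradiction. Otherwise one player $i$ mixes between $\mathbf a(s^*)$ and $a^*$. Her indifference and $e_i\ne0$ imply that $c+\mathbb E\beta(t)$ is the same at these two profiles. The displayed equation then holds for $\mathbf a$ itself, and averaging gives $m^*=0$. So $S_0$ is nonempty.

Let $k(s)$ be the least number of transitions from $s$ to $S_0$, and let $q_0$ be the least positive transition probability. Put $\gamma(s)=-((1-\kappa)q_0/2)^{k(s)}$. Then $\gamma\le0$, and $(1-\kappa)\mathbb E\gamma(t)<\gamma(s)$ outside $S_0$. Apply the construction above with $\theta=\infty$ and $\hat\beta=\beta+\varepsilon\gamma$. It gives enforcing schemes $\xi'_s$ for which $c(s,\alpha_s)+\max(\hat\beta(t)-\xi_s')-\hat\beta(s)$ is at most
$$\kappa m^*+(1-\kappa)\big[c(s,\alpha_s)+\mathbb E\beta(t)-\beta(s)\big]+\varepsilon\big[(1-\kappa)\mathbb E\gamma(t)-\gamma(s)\big].$$
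For small $\varepsilon>0$, this is below $m^*$ at every state. Now use Lemma 2. ∎

*Proof of Proposition 2.* Suppose first that $\Psi(\infty)\le m(v)$ on both sides. By Lemmas 4 and 5, $E^\delta(s;\Pi')$ contains every feasible payoff near $v$.

Otherwise, let $j_0\in(0,\infty)$ be the least value of $I(m(v))$ among the sides with $m(v)<\Psi(\infty)$. Lemma 5 gives $J'(v)\ge j_0/\kappa$. Choose $j\in(j_0,j_0/\kappa)$. Near $v$, every PPE payoff under $\Pi$ has $n\ge e^{-j/r}$ by Lemma 3. Every such point is a PPE payoff under $\Pi'$ by Lemma 4. ∎

## 5 Necessity of Entropy Dominance

To state a converse, we hold the monitoring technology fixed and let the game vary. A *technology* is a positive stochastic matrix $Q$, with at least two distinct rows, from a finite set $\Omega$ of hidden outcomes to a finite set of signals.

An *environment* is a two-player repeated game in which each action profile determines a joint distribution of an outcome $\omega\in\Omega$ and a side signal $y_0$ from a finite set. Under $\Pi_Q$, the players observe $y_0$ and a draw $y$ from $Q(\cdot|\omega)$. Under $\Pi_Q^\varepsilon$, this pair is secretly replaced, with probability $\varepsilon$, by a uniform draw from its support. Given technologies $Q$ and $Q'$ on $\Omega$, an environment is *admissible* if it satisfies Assumption 2 and both $\Pi_Q$ and $\Pi_{Q'}$ satisfy Assumption 1.

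**Theorem 3.** *The following are equivalent.*

1. *$Q'$ entropy dominates $Q$.*
2. *For every admissible environment, every $\varepsilon\in(0,1)$ and every compact set $K$ of strictly individually rational vectors, $E^\delta(\Pi^\varepsilon_Q)\cap K\subseteq E^\delta(\Pi_{Q'})$ for all high $\delta$.*

*If the first statement fails, then in some admissible $2\times2$ environment and for some $K$, the inclusion fails at all high $\delta$. It fails for $\varepsilon=0$ and for each small $\varepsilon>0$.*

*Proof.* Suppose that $Q'$ entropy dominates $Q$. Consider a signed mixture of action profiles whose divergence under $\Pi_{Q'}$ is finite. For each $y_0$ it induces a signed measure $\mu$ on $\Omega$ with $\mu Q'\ge0$. If $\mu$ has mass zero, then $\mu Q'=0$, and so $\mu Q=0$. Otherwise we normalize $\mu$ and apply (1). The distribution of $y_0$ is the same under both structures, so the chain rule for relative entropy shows that $\Pi_{Q'}$ entropy dominates $\Pi_Q$. The structure $\Pi_Q^\varepsilon$ satisfies Assumption 1 and is a strict garbling of $\Pi_Q$. The second statement follows from Proposition 1 and Theorem 1.

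Now suppose that, for some $\nu$ and $d$,
$$D(\nu Q+dQ\|\nu Q)>D':=D(\nu Q'+dQ'\|\nu Q').$$
Mix both $\nu$ and $\nu+d$ slightly with the uniform distribution. The right side does not increase, by convexity, and the left side is lower semicontinuous. So we may assume that $\nu$ and $(\nu+d)Q'$ are positive. After a small change in $d$, we may also assume that $dQ'\ne0$.

By (2), there are a function $X$ with mean zero under $\nu Q$ and a number $b$ such that
$$\log\mathbb Ee^X<b<h-D',\qquad\text{where }h=dQX .$$
In particular $b>0$ and $h>0$. Choose $\tau>0$ with $\nu-\tau d\in\Delta(\Omega)$, and choose $\theta>b/\sqrt2$. Put $g_1=\tau h/(\sqrt2\theta)$ and $g_2=b/(\sqrt2\theta)<1$, and let $M>g_1$. Consider the following game, in which player 1 chooses the row.

| | $C$ | $D$ |
|---|---|---|
| $C$ | $1,\ 0$ | $-M,\ g_2$ |
| $D$ | $1+g_1,\ -M$ | $0,\ 1$ |

The outcome has distribution $\nu$ if player 1 plays $C$, and $\nu-\tau d$ if she plays $D$. Independently, $y_0$ reports player 2's action with a small error probability $\eta>0$. This environment is admissible. The minmax payoffs are $(0,g_2)$, and the segment from $(1,0)$ to $(0,1)$ is an edge.

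Since $(D,D)$ is a Nash equilibrium, $\Psi$ vanishes on the side at $(0,1)$, and $J$ is determined by the side at $(1,0)$. There $m_0=\sqrt2g_2=b/\theta$, and $\Psi(\theta)$ is the smaller of $\sqrt2$ and the least $C_\theta(-\xi)$ over schemes that enforce $(C,C)$. A mean-zero $\xi$ enforces $(C,C)$ exactly when player 1's deviation lowers the mean of $-\theta\xi$ by at least $\tau h$ and player 2's deviation raises it by at least $b$.

Under $Q'$, average $-\theta\xi$ over $y_0$ to obtain a mean-zero $X'$ with $dQ'X'\ge h$. Jensen's inequality and (2) give $\log\mathbb Ee^{-\theta\xi}\ge h-D'>b$. Hence $\Psi'(\theta)>m_0$.

Under $Q$, take
$$-\theta\xi=X(y)+\frac{b}{1-2\eta}\big(\mathbf 1\{y_0=D\}-\eta\big).$$
This scheme enforces $(C,C)$, and $C_\theta(-\xi)<m_0$ if $\eta$ is small. Scale it up slightly, so that the incentive constraints are strict. By continuity, there is $\theta_+>\theta$ such that $\Psi(\theta_+)<m_0$ under $\Pi_Q^\varepsilon$ for every small $\varepsilon\ge0$.

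For $m^*\in(m_0,\Psi'(\theta))$, formula (6) gives
$$I'(m^*)\le\theta(m^*-m_0)<\theta_+(m^*-m_0)\le I(m^*).$$
Choose $j$ strictly between the two middle terms. For high $\delta$, the point $(m^*,e^{-j/r})$ belongs to $E^\delta(\Pi^\varepsilon_Q)$ by Lemma 4. It does not belong to $E^\delta(\Pi_{Q'})$, by Lemma 3 applied with a slightly smaller exponent. Its limit is strictly individually rational, which completes the proof. ∎

In Example 1 with $\lambda<\varrho^2$, the rare signal is better under weighted garbling. Theorem 3 nevertheless gives a game in which switching to it destroys equilibrium payoffs at every high discount factor.

## 6 Conclusion

For two-player games that satisfy our support, rank and genericity conditions, a strict improvement in the entropy order preserves all PPE payoffs away from the minmax levels once the players are patient enough. Across repeated games, the order is necessary and sufficient up to arbitrarily small noise.

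Three questions remain open here. We do not compare payoffs that approach a minmax level. Our converse lets the environment vary, so a fixed game form may admit a weaker condition. Finally, with three or more players a payoff can approach several faces of the feasible set at different exponential rates, and our local analysis does not cover that case.

## Appendix: Omitted Proofs

### A.1 Proof of Proposition 1

Drop $s$. The first claim is the data processing inequality.

For the second, let $\mu\in\mathbb R^A$ satisfy $\mu P'\ge0$. If $\mu$ has positive mass, normalize it and write $\mu=\nu+d$. The right side of (1) is finite, so $\mu P\ge0$. If $\mu$ has mass zero, then $\mu P'=0$, and (1) gives $\mu P=0$. By Farkas' lemma, each column of $P$ is a nonnegative combination of the columns of $P'$.

For the third, write $P=P''\phi$. Choose $\kappa\in(0,1)$ such that every entry of $\phi$, at every state, is at least $1-\kappa$. Given $\nu$, the matrix $(\phi-(1-\kappa)\mathbf 1\,\nu P)/\kappa$ is stochastic. It maps $\nu P''$ to $\nu P$, and $\nu P''+\kappa dP''$ to $\nu P+dP$. Apply data processing, and then the dominance of $\Pi'$ over $\Pi''$. ∎

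### A.2 Proof of Lemma 2

We use the following theorem of Gaubert and Gunawardena (2004). Let $T:\mathbb R^S\to\mathbb R^S$ be monotone and commute with the addition of constants. Draw an arc from $s$ to $t$ if $T(x\mathbf 1_t)(s)\to\infty$ as $x\to\infty$. If this graph is strongly connected, then $T\beta=\beta+\psi$ for some $\beta$ and some number $\psi$.

Jensen's inequality gives $T_\theta\beta(s)\ge\min_{\alpha\in\mathcal A_s}\mathbb E\beta(t)$, so irreducibility yields the hypothesis. Iterating $T_\theta$ gives uniqueness of $\Psi(\theta)$, the comparison property, and $\Psi\ge0$. Monotonicity follows from that of $C_\theta$ in $\theta$. Taking $\beta=0$ and fixed schemes that enforce $\mathbf a$ gives $\Psi(0+)=0$.

Condition (5) implies $\Psi(\infty)\le\psi$ by the comparison property. Conversely, suppose that $\Psi(\infty)\le\psi$, and normalize each eigenvector $\beta_\theta$ to have minimum zero. Then $\beta_\theta(s)+\psi\ge q_0\beta_\theta(t)$ for every successor $t$ of $s$, where $q_0$ is the least positive transition probability. So the $\beta_\theta$ are bounded. Nearly optimal schemes are bounded as $\theta\to\infty$, because they have mean zero and $C_\theta(X)\ge\max X-O(1/\theta)$. A limit point satisfies (5). ∎

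### A.3 Proof of Lemma 3

Define
$$F(\ell,s)=\min\{m+e^\ell n:(m,n)\in E^\delta(s)\},\qquad\Phi(j)=\liminf_{\delta\to1}\min_sF(j/r,s).$$
The function $F$ is continuous and nondecreasing in $\ell$. For $j>0$ we have $\Phi(j)\ge m_0$. Indeed, a bounded value of $m+e^{j/r}n$ forces $n\to0$, and limits of PPE payoffs are feasible and weakly individually rational.

**Claim.** If $j_1>0$, $\Phi(j_1)\ge m_1$, $m_1<m_2<\Psi(\theta)$ and $j_2>j_1+\theta(m_2-m_1)$, then $\Phi(j_2)\ge m_2$.

Let $\beta$ be an eigenvector of $T_\theta$. Choose a smooth nondecreasing $\varphi$, with slope at most $1/\theta$, such that $\varphi(j_1)<m_1$ and $\varphi=m_2$ on $[j_2,\infty)$. Let
$$\mu=\min_{\ell\ge j_1/r,\ s\in S}\{F(\ell,s)-\varphi(r\ell)-r\beta(s)\}.$$
It suffices to show that $\mu\ge0$ for high $\delta$. Suppose instead that $\mu<0$ along a sequence $\delta\to1$, and let $(\ell,s)$ attain the minimum. Since $\Phi(j_1)>\varphi(j_1)$, the difference $r\ell-j_1$ stays bounded away from zero.

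Take an extreme point that attains $F(\ell,s)$, generated by $\alpha_\delta$ and $(m^+,n^+)$. Its second coordinate is $O(e^{-\ell})$, so (3) gives $c_\delta^\perp(s,\alpha_\delta)\to0$. Along a subsequence, $s$ is fixed and $\alpha_\delta\to\alpha\in\mathcal A_s$.

Let $\xi$ minimize $C_\theta(\beta(t)-\xi)$ among the schemes that enforce $\alpha$. The constraints are linear, so there are Kuhn–Tucker multipliers $\eta_{ib}\ge0$ with
$$\rho_0:=\frac{e^{\theta(\beta(t)-\xi)}}{\mathbb Ee^{\theta(\beta(t)-\xi)}}=1-\sum_{i,b}\eta_{ib}e_i\zeta_{ib}.$$
Complementary slackness gives $-\mathbb E[\rho_0\xi]=\eta\cdot g$. Therefore
$$c(s,\alpha)+\eta\cdot g+\mathbb E[\rho_0\beta(t)]-\tfrac1\theta\mathbb E[\rho_0\log\rho_0]=c(s,\alpha)+C_\theta(\beta(t)-\xi)\ge\beta(s)+\Psi(\theta).\tag{7}$$

Keep these multipliers, and now evaluate $\zeta_{ib}$ and all expectations at $\alpha_\delta$. Put
$$\rho=1-\sum\eta_{ib}e_{\delta,i}\zeta_{ib},\qquad\rho^\perp=\sum\eta_{ib}e^\perp_{\delta,i}\zeta_{ib}.$$
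Then $\mathbb E\rho=1$, $\rho\to\rho_0>0$, and $\rho^\perp$ is bounded. Adding the constraints (4), with weights $\eta$, to (3) gives
$$(1+r)F(\ell,s)\ge r(c_\delta+\eta\cdot g^\delta)+\mathbb E[\rho m^++(e^\ell-\rho^\perp)n^+]\ge r(c_\delta+\eta\cdot g^\delta)+\mathbb E[\rho F(\ell^+,t)],$$
where $\ell^+=\log((e^\ell-\rho^\perp)/\rho)=\ell-\log\rho_0+o(1)$. In particular, $\ell^+\ge j_1/r$.

Use the definition of $\mu$ on both sides, expand $\varphi$ to first order, and divide by $r$. Since $\mathbb E[\rho_0\log\rho_0]\ge0$ and the slope of $\varphi$ is at most $1/\theta$, inequality (7) yields $\varphi(r\ell)+\mu\ge\Psi(\theta)-o(1)$. This contradicts $\varphi\le m_2<\Psi(\theta)$ and proves the claim.

Choose $\varepsilon$ and $j'$ with $m^*+2\varepsilon<\Psi(\infty)$ and $I(m^*+2\varepsilon)<j'<j$. Apply the claim along a fine partition of $[m_0,m^*+2\varepsilon]$. On each cell, take $\theta$ just above $\vartheta(x)$ for some $x$ just beyond its right endpoint. The resulting sums approximate (6), so $\Phi(j')\ge m^*+2\varepsilon$. Hence, for high $\delta$, $m\le m^*+\varepsilon$ implies $n\ge(\varepsilon/2)e^{-j'/r}\ge e^{-j/r}$. ∎

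### A.4 Proof of Lemma 4

Fix a side and put $m^*=m(v)$. All estimates are for high $\delta$ and are uniform over $m$ in a bounded interval.

Call a function $L(m,s)\in[0,\infty]$, which may depend on $\delta$, *sustained* at $(m,s)$ if there are $\alpha\in\mathcal A_s$ and $(m^+,n^+)$ that satisfy (4) and
$$\mathbb Em^+=m+r(m-c_\delta(s,\alpha)),\qquad n^+\ge L(m^+,t),\qquad\mathbb En^+\le L(m,s),$$
with $m^+-m=O(r)$ and $n^+-\mathbb En^+=O(r)$. A minimum of finitely many functions is sustained wherever a function that attains it is.

**Step 1: three sustained functions.** Let $\varepsilon_1>0$ and $\hat m=m_0+2\varepsilon_1$.

(a) For small $\varepsilon_0,\theta_0>0$, let
$$L_0(m)=\frac{\varepsilon_0r}{\theta_0}\log\big(1+e^{-\theta_0(m-\hat m)/r}\big).$$
This function is sustained for $m\ge m_0+\varepsilon_1$. By (R), choose $\xi$ that enforces $\mathbf a(s)$ with strict inequality for every deviation. Put $m^+=m+r(m+\xi)$ and $n^+=L_0(m^+)$. The slope of $L_0$ lies in $(-\varepsilon_0,0)$, so (4) holds for small $\varepsilon_0$. Its second derivative is at most $\theta_0/r$ times the absolute value of its slope. Taylor's formula gives, for a constant $C$,
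$$\mathbb En^+-L_0(m)\le-r\,|\partial_mL_0(m)|\,(m-C\theta_0),$$
which is negative for small $\theta_0$.

(b) Let $\beta$ be an eigenvector of $T_\theta$, let $\varepsilon_2>0$, and let $L$ be any positive multiple of $e^{-\theta m/r+\theta\beta(s)}$. Then $L$ is sustained wherever $m\ge\Psi(\theta)+\varepsilon_2$ and $L(m,s)\le r^2$. Choose $(\alpha,\xi)$ within $\varepsilon_2/2$ of the infimum in $T_\theta\beta(s)$, and put
$$m^\circ=m+r(m-c_\delta(s,\alpha)+\xi),\qquad n^+=e^{\theta\varepsilon_2/3}L(m^\circ,t).$$
Then $\mathbb En^+\le L(m,s)$, so $n^+=O(r^2)$. By (R), there is a mean-zero $\tilde\xi=o(1)$ such that, with $m^+=m^\circ+r\tilde\xi$, the slack in each constraint (4) is exactly $r(e_i\mathbb E[\zeta_{ib}\xi]-g_{ib})\ge0$. Finally, $L(m^+,t)=e^{-\theta\tilde\xi}L(m^\circ,t)\le n^+$.

(c) Let $m_\infty>\Psi(\infty)$, and take data that satisfy (5) with $\psi=\Psi(\infty)$. Let $L_\infty(m,s)$ be zero if $m\ge m_\infty+r\beta(s)$, and infinite otherwise. It is sustained wherever it is zero. Take $n^+=0$ and construct $m^+$ as in (b). By (5),
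$$m^+\ge m_\infty+r\beta(t)+r(m-\Psi(\infty)-o(1))\ge m_\infty+r\beta(t).$$

**Step 2: one function for each side.** We construct $L$, together with $j'>j$ and $\varepsilon_1,\varepsilon>0$, such that:

- $L$ is sustained for $m\ge m_0+\varepsilon_1$;
- $L$ is bounded below by a positive constant for $m\le m_0+\varepsilon_1$;
- $L\le e^{-j'/r}$ for $m\ge m^*-2\varepsilon$, and $L=0$ there if $m^*>\Psi(\infty)$.

If $m^*>\Psi(\infty)$, take $L=\min\{L_0,L_\infty\}$ with $\max\{\hat m,\Psi(\infty)\}<m_\infty<m^*$.

Otherwise, use $I(m^*)>j$. Lower sums for (6) give points $m_0<m_1<\dots<m_{k+1}=m^*$ and slopes $0<\theta_1<\dots<\theta_k$ with
$$\Psi(\theta_h)<m_h,\qquad\sum_{h=1}^k\theta_h(m_{h+1}-m_h)>j.$$
Take $\hat m<m_1$ and $\theta_0<\theta_1$. Consider the convex piecewise affine function that vanishes at $\hat m$, has slope $\theta_0$ up to $m_1$, and has slope $\theta_h$ on $[m_h,m_{h+1}]$. Let $I_h$ be the affine extension of its piece with slope $\theta_h$, and let $\beta_h$ be an eigenvector of $T_{\theta_h}$. Put
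$$L_h=e^{-I_h(m)/r+\theta_h\beta_h(s)}\quad(1\le h\le k),\qquad L=\min\{L_0,L_1,\dots,L_k\}.$$
We have $-r\log L_0=\theta_0(m-\hat m)^++o(1)$. So, for $h\ge1$, $L_h$ attains the minimum only if $m\ge m_h-o(1)$. There $L_h\le L_0\le r^2$, and (b) applies. For $m\le m_0+\varepsilon_1$, we have $L_h\ge1$ and $L_0\ge\varepsilon_0\varepsilon_1$. The third property follows from $I_k(m^*)>j$.

**Step 3: self-generation.** Take $j'$, $\varepsilon_1$ and $\varepsilon$ common to the two sides. Let $B=e^{-j'/r}$, or $B=0$ if $m(v)>\Psi(\infty)$ on both sides. Assign points with $m\le m^*$ to the given side and all other points to the opposite side. For a small $\bar n>0$, let $W(s)$ consist of the points that satisfy, in the coordinates and with the function of their own side,
$$m\ge m_0+\varepsilon_1,\qquad L(m,s)+B/r\le n\le\bar n .$$
At such a point, use the data that sustain $L$, and add a constant to $n^+$ so that its mean is $(1+r)n$. Then (3) and (4) hold, and
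$$n^+\ge L(m^+,t)+B/r+B .$$
If the continuation payoff is assigned to the other side, it lies within $o(1)$ of the dividing line. There the other function is at most $B$, so the required lower bound on $n$ still holds.

A continuation payoff can therefore leave $W(t)$ in only two ways: through $n^+>\bar n$, or through $m^+<m_0+\varepsilon_1$. In both cases $n^+$ is bounded away from zero, and the step has size $O(r)$. For small $\bar n$, all such payoffs lie in a fixed compact set of strictly individually rational interior points of $V$. By the folk theorem they are PPE payoffs. Hence $W(s)\subseteq E^\delta(s)$. Since $B(1+1/r)\le e^{-j/r}$, the lemma follows after reducing $\varepsilon$. ∎

### A.5 Proof of Proposition 3

Let $v^{\mathbf a}$ be the vertex, and let $\kappa<1$ be as in (1). By Assumption 2, no deviation from $\mathbf a$ has gain $g_{ib}=0$. There are two cases.

#### Case 1: some deviation from $\mathbf a$ is profitable

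Use as coordinates the distances $(n_1,n_2)$ from the two edges at the vertex. For $x\in[0,1]$, write $\langle x,w\rangle=xn_1+(1-x)n_2$ and $d(x)=\min\{x,1-x\}$. Let $\tau_\delta(x)$ be the payoff vector with coordinates $(1-x,-x)$, and let $\tau(x)$ be its limit. In this case, dots denote derivatives in $x$.

**Step 1: least variances.** At the profile $\mathbf a(s)$, define
$$\sigma_s(x)=\min\{\mathbb E\xi^2:\ \mathbb E\xi=0,\ \tau_i(x)\mathbb E[\zeta_{ib}\xi]\ge g_{ib}\text{ for all }i\text{ and }b\ne\mathbf a_i(s)\}.$$
If $\tau_i(x)=0$, the vertex maximizes or minimizes $v_i$ on $V$. It cannot minimize $v_i$, because it is strictly individually rational. So all of player $i$'s gains are negative in that event. By (R), the constraints can therefore be satisfied strictly at every $x$. By compactness, this can be done with bounded schemes and uniformly positive slack.

Mixing an optimal scheme with one of these gives bounded schemes that are as nearly optimal as we wish and have uniformly positive slack. It follows that $\sigma_s$ is continuous. Duality gives uniformly bounded multipliers $\eta\ge0$ with
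$$\sigma_s(x)=2\,\eta\cdot g-\mathbb E\Big(\sum\eta_{ib}\tau_i(x)\zeta_{ib}\Big)^2.\tag{8}$$
Put $\sigma=\sum_s\pi^{\mathbf a}(s)\sigma_s$, which is positive on $[0,1]$. The same construction applies to $\Pi'$, and Lemma 1 gives $\sigma'\le\kappa^2\sigma$.

**Step 2: the profile.** By Taliaferro (1979), for every positive continuous $\sigma$ on $[0,1]$ there is $U\in C[0,1]\cap C^2(0,1)$, positive on $(0,1)$, with
$$-U\ddot U=\sigma/2,\qquad U(0)=U(1)=0 .$$
Let $\bar U=\max U$. The derivative of $\dot U^2$ is $-\sigma\dot U/U$. So $\dot U^2$ lies between $\min\sigma$ and $\max\sigma$ times $\log(\bar U/U)$. In particular, $\dot U$ is a decreasing bijection from $(0,1)$ onto $\mathbb R$.

Concavity gives $|\dot U|\le U/d$. Conversely, let $x$ lie to the left of the maximizer, and take $x_1<x$ with $U(x_1)=U(x)/2$. Then $U(x)/2\le x\dot U(x_1)\le Cx(1+|\dot U(x)|)$. The right side is symmetric. Thus, for a fixed $h>0$, the function $f=h\sqrt r\,U$ satisfies
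$$-f\ddot f=\frac{rh^2\sigma}{2},\qquad|\dot f|\le\frac fd\le C(|\dot f|+\sqrt r),\qquad\frac rC\log\frac{\bar U}U\le\dot f^2\le Cr\log\frac{\bar U}U .\tag{9}$$

In Steps 3 and 4, $o(1)$ denotes terms that vanish uniformly as $\delta\to1$ and $f(x)/d(x)\to0$. By (9), a move in $x$ of size $O(f(x))$ changes $f$ and $\ddot f$ by factors $1+o(1)$. Fix $\kappa<h_2<h_1<1$, with corresponding functions $f_1$ and $f_2$.

**Step 3: an outer bound for $\Pi$.** Take $h=h_1$ and $f=f_1$. By irreducibility, the Poisson equation
$$\frac{\sigma_s(x)}{h^2\sigma(x)}+\mathbb E\gamma(x,t)-\gamma(x,s)=\frac1{h^2}$$
under $\mathbf a$ has a solution $\gamma$ that is continuous in $x$. Let $F(x,s)$ be the minimum of $\langle x,w\rangle$ over $E^\delta(s;\Pi)$. We claim that, for each small $j>0$ and all high $\delta$,
$$F(x,s)\ge f(x)(1+r\gamma(x,s))-e^{-j/r}\qquad\text{for all }x,s.\tag{10}$$

Suppose that the left side minus the right side has a negative minimum, at $(x,s)$. Since $F\ge0$, we have $U(x)\ge e^{-j/r}$. By (9), $f/d\le C(\sqrt j+\sqrt r)$ at $x$. Take an extreme point that attains $F(x,s)$, generated by $\alpha$ and $w^+$. Let $\epsilon$ be the probability that $\alpha$ assigns to profiles other than $\mathbf a(s)$. Then $\langle x,\Delta_\delta(s,\alpha)\rangle\ge\epsilon\,d(x)/C$.

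Take $\eta$ from (8), and put $k=2f(x)/(h^2\sigma(x))$. With $\zeta_{ib}$ evaluated at $\alpha$, define $\rho(z)$ and $x^+(z)$ by the following identity of linear functions of $w$:
$$\rho\,\langle x^+,w\rangle=\langle x,w\rangle-k\sum\eta_{ib}\zeta_{ib}w_i .$$
Then $\rho=1+O(f)$ and $\mathbb E\rho=1$. Evaluating the identity at $w=\tau_\delta(x)$ gives $\rho(x^+-x)=-k\sum\eta_{ib}\tau_{\delta,i}(x)\zeta_{ib}$. This has mean zero and size $O(f)$, so $x^+\in(0,1)$. By (3) and (4),
$$(1+r)F(x,s)\ge r\epsilon\,d(x)/C+rk\,\eta\cdot g^\delta+\mathbb E[\rho F(x^+,t)].$$
A second-order expansion, together with (8) and (9), gives
$$rk\,\eta\cdot g^\delta+\mathbb E\big[\rho f(x^+)(1+r\gamma(x^+,t))\big]=f+rf\Big[\gamma(x,s)+\frac1{h^2}+O(\epsilon)+o(1)\Big].$$
When $f/d$ is small, the term $r\epsilon d/C$ outweighs $rf\,O(\epsilon)$. Using the minimality of $(x,s)$ in the preceding inequality, we obtain $1\ge h^{-2}-o(1)$. This is false for small $j$ and high $\delta$, which proves (10).

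**Step 4: an inner bound for $\Pi'$.** Now take $h=h_2$ and $f=f_2$. Let $\gamma'\ge0$ be a continuous solution of
$$\frac{\sigma'_s(x)}{h^2\sigma(x)}+\mathbb E\gamma'(x,t)-\gamma'(x,s)=\frac{\sigma'(x)}{h^2\sigma(x)} .$$
The right side is at most $\kappa^2/h^2<1$. By Step 1, there are $\varepsilon>0$ and bounded schemes $\xi=\xi_{x,s}$ under $\Pi'$, with uniformly positive slack, such that
$$R:=\frac{\xi^2}{h^2\sigma(x)}+\gamma'(x,t)\qquad\text{satisfies}\qquad\mathbb ER\le\gamma'(x,s)+1-\varepsilon .$$

For a point $w$, define $x(w)$ by $\dot f(x)=n_1-n_2$, and put $H(w)=\langle x(w),w\rangle-f(x(w))$. By concavity, $H(w)=\min_x\{\langle x,w\rangle-f(x)\}$, so $H(w)\le\min\{n_1,n_2\}$.

Fix a small $\bar n>0$. In the limit coordinates, the points of the quadrant with $\bar n\le\max\{n_1,n_2\}\le2\bar n$ are strictly individually rational. Each lies in the interior of $V$ or in the relative interior of an edge. By the folk theorem, Lemma 4 and compactness, the following holds for each small $j>0$ and all high $\delta$: every point in this range with $\min\{n_1,n_2\}\ge e^{-j/r}$ is a PPE payoff under $\Pi'$. Fix such a $j$ for which (10) also holds, and define
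$$W(s)=\big\{w:\ \max\{n_1,n_2\}\le\bar n,\ \ H(w)\ge rf(x(w))\gamma'(x(w),s)+e^{-j/r}\big\}.$$

Let $w\in W(s)$ and $x=x(w)$. Then $|\dot f(x)|\le\bar n$, so $f/d\le C(\bar n+\sqrt r)$. Play $\mathbf a(s)$, with continuation payoffs whose coordinates are
$$w^+=(1+r)w+r\xi\,(1-x,-x)+rf(x)(R-\mathbb ER)\,(1,1).$$
Equation (3) holds. So does (4), because the last term is $o(r)$ and $\xi$ has uniform slack.

The point $x^+=x(w^+)$ solves $\dot f(x^+)=\dot f(x)+r(\xi+\dot f(x))$, so $x^+-x=O(f)$. Expanding around $x$ and using (9),
$$\begin{aligned}H(w^+)&=(1+r)H(w)+rf\Big[1+R-\mathbb ER-\frac{\xi^2}{h^2\sigma}+o(1)\Big]\\&\ge e^{-j/r}+rf\,[\gamma'(x,t)+\varepsilon+o(1)].\end{aligned}$$
If $\bar n$ was chosen small enough, this is at least $e^{-j/r}+rf(x^+)\gamma'(x^+,t)$. So $w^+$ either lies in $W(t)$ or is one of the PPE payoffs identified above. Hence $W(s)\subseteq E^\delta(s;\Pi')$.

**Step 5: comparison.** Let $w\in E^\delta(s;\Pi)$ satisfy $\max\{n_1,n_2\}\le n_*$, and put $x=x(w)$. If the constant $n_*\le\bar n$ is small, (9) gives $U(x)\ge\bar Ue^{-j/(2r)}$. Thus $e^{-j/r}/f_2(x)\to0$ uniformly over such points. By (10), for high $\delta$,
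$$H(w)\ge\Big(\frac{h_1}{h_2}-1-O(r)\Big)f_2(x)-e^{-j/r}\ge rf_2(x)\gamma'(x,s)+e^{-j/r}.$$
So $w\in W(s)$, and the vertex is good.

#### Case 2: every deviation from $\mathbf a$ is strictly unprofitable

For high $\delta$, the origin is a PPE payoff under both structures. Fix an edge at the vertex, with coordinates $(m,n)$. We find a constant $m_1>0$ and slopes $\lambda_\delta\ge0$, with $\lambda_\delta\to0$, such that for all $s$ and high $\delta$,
$$(m_1,\lambda_\delta m_1)\in E^\delta(s;\Pi')\qquad\text{and}\qquad n\ge\lambda_\delta m\ \text{ on }E^\delta(s;\Pi).\tag{11}$$
Applied to both edges, this puts $E^\delta(s;\Pi)$ in the cone spanned by two points of $E^\delta(s;\Pi')$. The triangle formed by these points and the origin lies in $E^\delta(s;\Pi')$. It contains all points of the cone within a fixed distance of the origin, so the vertex is good.

On the side at $v^{\mathbf a}$, we have $\Psi=\Psi'=0$. Mark the objects of the opposite side with tildes. If $\tilde\Psi(\infty)<\bar m$, Lemmas 4 and 5 give (11) with $\lambda_\delta=0$. So assume that $\tilde\Psi(\infty)\ge\bar m$, and consider the following condition.

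> **(E)** Under $\Pi$, some $\alpha\in\mathcal A_{s^*}$ with $c(s^*,\alpha)>0$ is enforced by a scheme $\xi\le c(s^*,\alpha)$.

**Suppose that (E) holds.** By Lemma 1 with $\theta=\infty$, some $\xi'\le\kappa c(s^*,\alpha)$ enforces $\alpha$ under $\Pi'$. Let $N$ be the hitting time of $s^*$ under $\mathbf a$, and put $\mu(s)=2m_1\mathbb E[\delta^N|s]$. Then $\mu(s^*)=2m_1$ and $2m_1(1-Cr)\le\mu(s)\le2m_1$.

At $s\ne s^*$, the point $(\mu(s),0)$ is generated by $\mathbf a(s)$ and the continuation payoffs $(\mu(t),0)$. The constraints (4) hold for small $m_1$, because all gains are negative. At $s^*$, use $\alpha$ with $n^+=0$ and
$$m^+=2m_1+r\big(2m_1-c_\delta(s^*,\alpha)+\xi'+o(1)\big),$$
where the last term is the correction supplied by (R). For small $m_1$, we have $m^+\in[0,\mu(t)]$. So the segments from the origin to $(\mu(s),0)$ lie in $E^\delta(s;\Pi')$, and (11) holds with $\lambda_\delta=0$.

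**Suppose that (E) fails.** Let $G(\ell)\ge0$ be the maximum of $m-e^\ell n$ over $\bigcup_sE^\delta(s;\Pi)$. It is nonincreasing in $\ell$. We claim that there is $k$ such that, for $\delta\ge1-1/k$ and $\ell\ge k$,
$$G(\ell)>0\quad\Longrightarrow\quad G(\ell-k)\ge G(\ell)+r/k.\tag{12}$$

Otherwise, take a violation for each integer $k$, and let $k\to\infty$. Take an extreme point that attains $G=G(\ell)$, generated at $s$ by $\alpha_k$ and $(m^+,n^+)$. Put $\Lambda=(G-m^++e^\ell n^+)/r\ge0$. By (3),
$$\mathbb E\Lambda=c_\delta(s,\alpha_k)-e^\ell c^\perp_\delta(s,\alpha_k)-G .$$
So $\Lambda$ is bounded and $c_\delta^\perp(s,\alpha_k)\to0$. For large $k$, the only pure profile at which $c_\delta-e^\ell c^\perp_\delta$ is positive is $(s^*,a^*)$. Hence $s=s^*$ and $\alpha_k(a^*)>0$.

The violation of (12) gives $m^+-e^{\ell-k}n^+\le G+r/k$. Therefore $(1-e^{-k})e^\ell n^+\le r(\Lambda+1/k)$, and in particular $n^+=o(r)$. The function $X=(m^+-G)/r$ is bounded and satisfies $X\le o(1)$ and $\mathbb EX\ge-c_\delta(s^*,\alpha_k)$.

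Pass to a limit. We obtain $\alpha\in\mathcal A_{s^*}$, enforced by $\xi=X-\mathbb EX\le c(s^*,\alpha)$. Since (E) fails, $c(s^*,\alpha)=0$. Thus $\alpha=\mathbf a(s^*)$ and $\xi=0$. But some player $i$ has $a_i^*\ne\mathbf a_i(s^*)$, and her constraint (4) for $a^*_i$ binds along the sequence. Her gain from that deviation is then zero in the limit, a contradiction. This proves (12).

Let $\tilde I=\tilde I(\bar m-m_1)$, which is finite. By Lemma 3, for any exponent $j_1>\tilde I$ and high $\delta$, every PPE payoff under $\Pi$ with $m\ge m_1$ has $n\ge e^{-j_1/r}$. Hence $G(j_2/r)\le m_1$ for every $j_2>\tilde I$ and high $\delta$. Iterating (12) gives $G(j/r)=0$ for every $j>\tilde I+k^2m_1$ and high $\delta$.

The number $\tilde I$ is positive and does not decrease as $m_1\downarrow0$. For small $m_1$, we can therefore choose $j$ with
$$\tilde I+k^2m_1<j<\tilde I/\kappa .$$
Put $\lambda_\delta=e^{-j/r}$. The second part of (11) is the statement $G(j/r)=0$. The first part follows from Lemma 5 and from Lemma 4, applied with an exponent between $j$ and $\tilde I/\kappa$. ∎
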